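\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\ActThr}{ActThr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stable activation degree thresholds of real polynomial neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

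\begin{document}
\maketitle

\begin{abstract}
Finkel, Rodriguez, Wu and Yahl proved that a polynomial neural network has the expected dimension once its activation degree is quadratic in its width. Their bound has since been lowered to a linear one. We show that this improvement is lost if the Jacobian is required to be polynomially well conditioned at some real weights and real inputs. The worst-case threshold is then quadratic in the width, up to logarithmic factors, even when the rows and columns of the Jacobian may be rescaled freely. More precisely, if one hidden layer has width $m$, the other widths are fixed, and the narrowest earlier layer has width $b$, then this stable threshold is $m^{2/(b-1)}$ up to logarithmic factors. The lower bound comes from a theorem on numerical rank: for all real weights, the activations of such a layer in degree $r$ lie close to a subspace of dimension about $r^{(b-1)/2}$. The exponent does not grow with depth, although that of the exact rank does.
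\end{abstract}

\section*{Introduction}

The functions computed by a neural network with activation $t\mapsto t^r$ are parameterized by a polynomial map, and the Zariski closure of its image is the neurovariety. Kileel, Trager and Bruna \cite{KTB} proposed the dimension of this variety as a measure of expressiveness. They conjectured that, for large $r$, it equals the number of weights minus the number of hidden neurons.

Finkel, Rodriguez, Wu and Yahl \cite{FRWY} proved the conjecture and introduced the \emph{activation degree threshold}, beyond which the expected dimension is always attained. They bounded it by $24w^2-36w+13$, where $w$ is the largest hidden width. Their tool is a theorem of Newman and Slater \cite{NS} on linear independence of powers of polynomials. An identity of Molluzzo shows that this tool needs a quadratic exponent over $\mathbb{C}$; see \cite[Example 12]{Reznick}. The threshold itself is smaller. Usevich, Borsoi, D\'erand and Clausel \cite{UBDC} showed that $r\ge 2w-1$ suffices, and Massarenti and Mella \cite{MM} gave a second proof.

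Dimension is the rank of a Jacobian, and rank counts a singular value however small it is. We ask how far the quadratic bound can be improved if the singular values must be within a polynomial factor of each other. For real networks, the answer is that it can be improved by at most a logarithmic factor. In the linear range of \cite{UBDC,MM} there are architectures whose Jacobian is exponentially ill conditioned at all real weights and on all real data. Conversely, a degree that is quadratic up to a logarithm gives polynomial conditioning for every architecture. These statements concern a quantitative version of the threshold, so they are consistent with the exact results above.

Ill conditioning caused by real nodes is classical for Vandermonde matrices \cite{Beckermann}. Condition numbers have also been studied for tensor decompositions \cite{BV} and for shallow networks with localized activations \cite{BD}. The closest precedent for our lower bound is the theorem of Newman and Rivlin \cite{NR} that $t^r$ is well approximated on $[-1,1]$ in degree about $\sqrt r$. It bounds the numerical rank of a first layer whose weights and inputs are unit vectors. Altschuler and Parrilo \cite{AP} bound the numerical rank of kernels on a fixed algebraic variety. In our setting the neurons and inputs are scaled arbitrarily, and the input of a deep layer lies on a variety whose degree grows with $r$. We handle the scaling by a convexity argument. We avoid the degree by treating $r$ as a real parameter, as in \cite[Example 11]{FRWY}, and applying o-minimality.

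Section~\ref{s:background} defines the stable threshold and states the main result. Section~\ref{s:lower} proves the numerical rank theorem and the lower bound. Section~\ref{s:upper} constructs networks that match it, and Section~\ref{s:outlook} lists what remains open.

\section{Polynomial neural networks and conditioning}\label{s:background}

\subsection{Background}

An \emph{architecture} is a tuple $\bfd=(d_0,\dots,d_L)$. We assume throughout that $L\ge2$, that $d_i\ge2$ for $i<L$, and that $r\ge 2$. Given real weights $\bw=(W_1,\dots,W_L)$ with $W_\ell\in\R^{d_\ell\times d_{\ell-1}}$, put
\[
g^0(x)=x,\qquad Q^\ell(x)=W_\ell\, g^{\ell-1}(x),\qquad g^\ell_j(x)=Q^\ell_j(x)^r .
\]
The vector $g^\ell$ holds the \emph{activations} of layer $\ell$, and the network is $p_\bw=Q^L$. The \emph{neurovariety} $\mathcal V_{\bfd,r}$ is the Zariski closure of the set of all $p_\bw$. Multiplying the incoming weights of a hidden neuron by $\lambda$ and its outgoing weights by $\lambda^{-r}$ leaves $p_\bw$ unchanged. Hence
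\[
\dim\mathcal V_{\bfd,r}\le E:=\sum_{\ell=1}^L d_\ell d_{\ell-1}-\sum_{\ell=1}^{L-1}d_\ell .
\]
Note that $E\ge d_1+\dots+d_L$. In \cite[Example 11]{FRWY}, equality in the dimension bound is verified by evaluating the Jacobian at a few inputs and exhibiting an invertible submatrix. We give such submatrices a name.

\begin{definition}[Certificate]
Fix real weights $\bw$. Each real input $x$ and output index $i$ give a row vector, the gradient of $p_\bw(x)_i$ with respect to the weights. A \emph{certificate} is an $E\times E$ matrix obtained by stacking $E$ such rows and keeping $E$ of the columns.
\end{definition}

We write $|\cdot|$ for the Euclidean norm, $\|M\|$ for the corresponding operator norm, and $\kappa_2(M)=\|M\|\,\|M^{-1}\|$. If $M$ is singular, then $\kappa_2(M)=\infty$.

\begin{definition}[Condition number of an architecture]
Set
\[
\cond(\bfd,r):=\inf \kappa_2(D_1MD_2),
\]
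where the infimum is over all real weights, all certificates $M$ at those weights, and all real invertible diagonal matrices $D_1,D_2$.
\end{definition}

The dimension of $\mathcal V_{\bfd,r}$ is the largest rank of the differential of $\bw\mapsto p_\bw$ at a real point, and polynomials are determined by their real values. Therefore
\[
\cond(\bfd,r)<\infty\quad\Longleftrightarrow\quad\dim\mathcal V_{\bfd,r}=E .
\]
The matrix $D_1$ reweights the data, and $D_2$ gives each weight its own unit. A lower bound on $\cond(\bfd,r)$ thus applies to every such normalization.

For upper bounds we select rows by the standard maximal determinant argument.

\begin{lemma}\label{lem:rows}
Let $Z\subset\R^E$ be compact, and suppose that $\alpha,\alpha'>0$ satisfy
\[
\alpha\|\omega\|_\infty\le\max_{z\in Z}|\ip z\omega|\le\alpha'\|\omega\|_\infty\quad\text{for all }\omega\in\R^E .
\]
Then some $E$ elements of $Z$ are the rows of a matrix $M$ with $\kappa_2(M)\le E^{3/2}\alpha'/\alpha$.
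\end{lemma}

\begin{proof}
The set $Z$ spans $\R^E$. Choose the rows to maximize $|\det M|$. By Cramer's rule, every $z\in Z$ is a combination of them with coefficients in $[-1,1]$. Thus $\alpha|\omega|/\sqrt E\le\|M\omega\|_1\le\sqrt E\,|M\omega|$. Also $|M\omega|\le\sqrt E\,\alpha'|\omega|$.
\end{proof}

\subsection{Main result and example}

\begin{problem}
How large must $r$ be for $\cond(\bfd,r)$ to be bounded by a polynomial in the size of the network?
\end{problem}

\begin{definition}
The \emph{stable activation degree threshold} at level $\kappa\ge1$ is
\[
\ActThr_\kappa(\bfd):=\inf\{\tilde r\in\mathbb N_{\ge1}:\ \cond(\bfd,r)\le\kappa\text{ for all }r>\tilde r\}.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Fix $a\ge5$, a depth $L$, a hidden layer $\ell$, and all widths other than $d_\ell=m$. Put
\[
b=\min\{d_0,\dots,d_{\ell-1}\},\qquad \mu=\frac{2(d_{\ell-1}-1)}{b-1}-1 .
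\]
There are constants $c,C>0$ such that, for all large $m$,
\[
c\,\frac{m^{2/(b-1)}}{(\log m)^{\mu}}\ \le\ \ActThr_{m^a}(\bfd)\ \le\ C\,m^{2/(b-1)}\log m .
\]
\end{theorem}

In particular, the stable threshold is quadratic in $m$, up to logarithms, whenever the input or any earlier layer has width two. The widths in between do not affect the exponent. The quadratic case is also the worst one.

\begin{corollary}\label{cor:worst}
There are absolute constants $c,C>0$ such that, for all large $w$,
\[
c\,\frac{w^2}{\log w}\ \le\ \max_{\bfd}\ \ActThr_{w^{13}}(\bfd)\ \le\ C\,w^2\log w ,
\]
where $\bfd$ ranges over the architectures whose depth and widths are at most $w$.
\end{corollary}

Both statements are proved at the end of Section~\ref{s:upper}. The smallest case already shows how conditioning changes between linear and quadratic degree.

\begin{example}\label{ex:shallow}
Let $\bfd=(2,m,1)$, so that $E=2m$, and let $r\ge2m-1$. We claim that
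\begin{equation}\label{eq:tradeoff}
\frac{1}{em}\,e^{cm^2/r}\ \le\ \cond(\bfd,r)\ \le\ Cr^5e^{4m^2/r}
\end{equation}
for absolute constants $c,C>0$. Thus $\cond(\bfd,2m-1)=e^{\Theta(m)}$, and $\log\cond(\bfd,r)$ has order $m^2/r$ until $r$ reaches a small multiple of $m^2/\log m$.

The left inequality is a case of Theorem~\ref{thm:lower} below. For the right one, give $W_1$ the rows $(\cos\theta_j,\sin\theta_j)$ with $\theta_j=\pi j/m$, and let $W_2=(1,\dots,1)$. A variation $\omega$ of $W_1$ changes the output at $(\cos\theta,\sin\theta)$, to first order, by
\[
F(\theta)=r\sum_{j=1}^m\cos^{r-1}(\theta-\theta_j)\big(u_je^{i(\theta-\theta_j)}+\bar u_je^{-i(\theta-\theta_j)}\big),
\]
where $2|u_j|$ is the length of the $j$-th row of $\omega$. The coefficient of $e^{i(2k-r)\theta}$ is
\[
2^{1-r}\binom rk\big(kU_k+(r-k)V_k\big),
\]
where $U_k=\sum_ju_je^{-i(2k-r)\theta_j}$ and $V_k=\sum_j\bar u_je^{-i(2k-r)\theta_j}$. Both sequences have period $m$.

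Choose $2m$ consecutive indices $k\in[0,r]$ with $|k-r/2|\le m$. For these, the entropy bound on binomial coefficients gives $2^{-r}\binom rk\ge e^{-4m^2/r}/(r+1)$. Hence
\[
|kU_k+(r-k)V_k|\le B:=(r+1)e^{4m^2/r}\max|F| .
\]
Comparing $k$ with $k+m$ gives $|U_k-V_k|\le2B/m$, and then $|U_k|\le3B$ for every $k$. By Fourier inversion, $\|\omega\|_\infty\le6B$. Since $\max|F|\le2mr\|\omega\|_\infty$, Lemma~\ref{lem:rows} gives the right inequality in \eqref{eq:tradeoff}.
\end{example}

\section{Ill conditioning for low activation degree}\label{s:lower}

In this section we show that the activations of a real layer always lie near a small subspace.

\begin{definition}[Numerical rank]
For $Z\subset\R^m$ and $0<\eps\le1$, let $\rank_\eps Z$ be the least dimension of a linear subspace $V$ such that every $z\in Z$ satisfies $\|z-v\|_\infty\le\eps\|z\|_\infty$ for some $v\in V$.
\end{definition}

Numerical rank is subadditive under unions. It does not increase when each vector of $Z$ is multiplied by a scalar of its own.

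\subsection{A prior parameterization result by Pila--Wilkie}

Call a set \emph{definable} if it is first-order definable in the ordered real field with the exponential function. Wilkie \cite{Wilkie} proved that this structure is o-minimal. Its use for uniform bounds on neural networks goes back to Macintyre and Sontag \cite{MS}.

A \emph{$p$-patch} is a $C^2$ map $\phi:(0,1)^p\to\R^n$ whose components, together with their partial derivatives of order at most two, are bounded by $1$ in absolute value. We need the following o-minimal form of the Yomdin--Gromov lemma.

\begin{theorem}[{\cite[Theorem 2.3 and Section 5]{PW}}]\label{thm:PW}
Let $(X_\lambda)$ be a definable family of subsets of $[-1,1]^n$, each of dimension at most $p$. There is a number $K$ such that every $X_\lambda$ is the union of the images of at most $K$ $p$-patches.
\end{theorem}

\begin{corollary}\label{cor:patches}
Fix $d_0,\dots,d_{\ell-1}$, and put $n=d_{\ell-1}$ and $b=\min\{d_0,\dots,d_{\ell-1}\}$. There is a number $K$ such that, for all real weights, all $r$, and all $A\in\R^{n\times n}$, the set
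\[
X=\left\{\frac{Ag^{\ell-1}(x)}{\|Ag^{\ell-1}(x)\|_\infty}\ :\ x\in\R^{d_0},\ Ag^{\ell-1}(x)\ne0\right\}
\]
is the union of the images of at most $K$ $(b-1)$-patches.
\end{corollary}

\begin{proof}
According to the parity of $r$, the activation is $|t|^r$ or $\operatorname{sgn}(t)|t|^r$. Both are definable as functions of $(t,r)\in\R\times\R_{>0}$. So the sets $X$ belong to two definable families, with parameters $W_1,\dots,W_{\ell-1}$, $A$ and $r$.

Choose $k<\ell$ with $d_k=b$. The vector $g^{\ell-1}$ is a homogeneous polynomial function of $g^k\in\R^b$. Hence $X$ lies in the image of a subset of the unit sphere of $\R^b$ under a definable map, and $\dim X\le b-1$. Now apply Theorem~\ref{thm:PW}.
\end{proof}

\subsection{Powers of real linear forms on a patch}

At a given point, only the linear forms of nearly maximal size contribute to a vector of high powers. We sort these forms by position and slope. The number of classes is bounded using Minty's change of variables \cite{Minty}, in the manner of Dudley's approximation of convex bodies \cite{Dudley}. Expanding a kernel separately on pairs of position and slope boxes is an idea from butterfly algorithms \cite{CDY}.

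\begin{proposition}\label{prop:patch}
Let $1\le p\le n-1$, let $\phi$ be a $p$-patch in $\R^n$, and let $a_1,\dots,a_m\in[-1,1]^n$. Put $f_j(t)=\ip{a_j}{\phi(t)}$, and suppose that $N(t):=\max_j|f_j(t)|\ge1$ for all $t$. Then, for all integers $r\ge1$ and all $0<\eps\le1$,
\[
\rank_\eps\{(f_1(t)^r,\dots,f_m(t)^r):t\in(0,1)^p\}\le C\,r^{p/2}\big(\log(e/\eps)\big)^{n-1-p/2},
\]
where $C$ depends only on $n$.
\end{proposition}

\begin{proof}
All implied constants depend only on $n$. The $f_j$ and their first two derivatives are $O(1)$. Put $s=\log(e/\eps)$ and $\delta=\sqrt{s/r}$.

The exact span of our vectors has dimension at most $(r+1)^{n-1}$. This proves the claim when $r=O(s)$, so we may assume that $\delta$ is below a small constant.

Cut $(0,1)^p$ into boxes by a grid of spacing $\delta$. Call a pair $(R,j)$, with $R$ a box, \emph{active} if there are a point $t\in R$ and a sign $\sigma$ with
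\[
\sigma f_j(t)\ge e^{-\delta^2}N(t).
\]
If $(R,j)$ is not active, then $|f_j|^r\le e^{-s}N^r$ on $R$. For each active pair, fix such $t$ and $\sigma$, and write $F=\sigma f_j$ and $\xi=\nabla F(t)$. Then $F(t)\ge N(t)-O(\delta^2)$. Since $\delta$ is small, $F\ge1/2$ on $R$.

\smallskip
\emph{Grouping the active pairs.} Take two active pairs, with data $(t,F,\xi)$ and $(t',F',\xi')$. Both $F$ and $F'$ are at most $N$ everywhere, so
\begin{equation}\label{eq:cross}
(F-F')(t)\ge-O(\delta^2),\qquad (F-F')(t')\le O(\delta^2).
\end{equation}
Subtract these inequalities, and expand $F$ at $t$ and $F'$ at $t'$. For a constant $C_1$, this gives
\[
\ip{\xi-\xi'}{t-t'}\ge-C_1\delta^2-C_1|t-t'|^2 .
\]
In terms of $\zeta=\xi+(C_1+1)t$, it reads
\[
\ip{\zeta-\zeta'}{t-t'}\ge|t-t'|^2-C_1\delta^2 .
\]
Consequently,
\begin{equation}\label{eq:minty}
|\zeta-\zeta'|\le\delta\quad\Longrightarrow\quad |t-t'|=O(\delta)\ \text{ and }\ |\xi-\xi'|=O(\delta).
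\end{equation}
The points $\zeta$ lie in a ball of radius $O(1)$ in $\R^p$. Partition this ball into $O(\delta^{-p})$ sets of diameter at most $\delta$. Put two active pairs in the same \emph{group} if they have the same box and their points $\zeta$ lie in the same set. By \eqref{eq:minty}, each set occurs with only $O(1)$ boxes. So there are $O(\delta^{-p})$ groups.

\smallskip
\emph{Approximating one group.} Fix a group with box $R$. Write $F_j=\sigma_jf_j$ for its members, and choose one of them, $F_{j_0}$. By \eqref{eq:minty}, the gradient of $F_j-F_{j_0}$ is $O(\delta)$ on $R$, so this difference varies by $O(\delta^2)$ on $R$. By \eqref{eq:cross}, it is itself $O(\delta^2)$ on $R$. Thus
\[
F_j=F_{j_0}\,(1+\psi_j),\qquad |\psi_j|\le C_2\,s/r\ \text{ on }R .
\]
For $J=\lceil(2C_2+1)s/\log2\rceil$, we obtain
\[
\Big|(1+\psi_j)^r-\sum_{i=0}^J\binom ri\psi_j^i\Big|\le\sum_{i>J}\frac{(C_2s)^i}{i!}\le2^{-J}e^{2C_2s}\le e^{-s}.
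\]
So on $R$ the function $f_j^r$ is within $e^{-s}N^r$ of
\begin{equation}\label{eq:approximant}
F_{j_0}^r\cdot\sigma_j^r\sum_{i=0}^J\binom ri\psi_j^i .
\end{equation}
Each $\psi_j$ is an affine function of $\phi(t)/F_{j_0}(t)$, and this point lies in a fixed affine hyperplane of $\R^n$. The sums in \eqref{eq:approximant} are therefore polynomials of degree at most $J$ in the same $n-1$ quantities. The factor $F_{j_0}^r$ is common to the group. As $t$ ranges over $R$, the vector with entries \eqref{eq:approximant} on the group and zeros elsewhere stays in a subspace of dimension at most $(J+1)^{n-1}$.

\smallskip
Let $V$ be the sum of these subspaces over all groups. For $t\in R$, add the approximating vectors of the groups with box $R$. Their supports partition the indices active on $R$, so every coordinate has error at most $e^{-s}N(t)^r\le\eps N(t)^r$. Finally, $\dim V=O(\delta^{-p}s^{n-1})$, as required.
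\end{proof}

\subsection{Deep networks and low activation degree}

We now combine the two previous subsections. We allow the last exponent to differ from the earlier ones, because differentiation lowers it by one.

\begin{theorem}\label{thm:rank}
Fix $d_0,\dots,d_{\ell-1}$, and put $n=d_{\ell-1}$ and $b=\min\{d_0,\dots,d_{\ell-1}\}$. There is a constant $C$ such that, for every width $d_\ell$, all real weights, all $r$, and all $0<\eps\le1$,
\[
\rank_\eps\{g^\ell(x):x\in\R^{d_0}\}\le C\,r^{(b-1)/2}\big(\log(e/\eps)\big)^{n-1-(b-1)/2}.
\]
The same bound holds if layer $\ell$ uses the exponent $r-1$ in place of $r$.
\end{theorem}

\begin{proof}
We may assume $W_\ell\ne0$. Among the rows of $W_\ell$, choose a basis of the row space that spans a parallelepiped of maximal volume. Let $A\in\R^{n\times n}$ consist of these rows, padded with zero rows. By Cramer's rule, $W_\ell=W'A$ for a matrix $W'$ with entries in $[-1,1]$. Every nonzero row of $A$ is a row of $W_\ell$, so $\|W'Ay\|_\infty\ge\|Ay\|_\infty$ for all $y$.

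Let $X$ be as in Corollary~\ref{cor:patches}. Each nonzero $g^\ell(x)$ is a multiple of the coordinatewise power of $W'z$ for some $z\in X$, and $\|W'z\|_\infty\ge1$ on $X$. Apply Proposition~\ref{prop:patch} to the rows of $W'$ on each patch, and add the bounds.
\end{proof}

Exact rank behaves very differently.

\begin{example}
Let $d_k=k+2$ for $0\le k<\ell$. By Theorem~\ref{thm:rank}, layer $\ell$ has numerical rank $O(\sqrt r)$, up to a power of $\log(e/\eps)$. We show that it can nevertheless have at least $r^\ell/\ell!$ linearly independent activations.

Use the input $(1,x)$. We claim that $(1,x,x^r,\dots,x^{r^k})$ is a limit of tuples of real linear combinations of the activations of layer $k$, for $k<\ell$. For $k=0$ the tuple is $(1,x)$. For the inductive step, take the $r$-th powers of the $k+3$ functions
\[
1,\qquad 1+\tau x^{r^i}\quad(0\le i\le k),\qquad x^{r^k},
\]
and note that $((1+\tau x^{r^i})^r-1)/(r\tau)\to x^{r^i}$ as $\tau\to0$.

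With enough neurons, layer $\ell$ spans all forms of degree $r$ in $g^{\ell-1}$. For the limiting tuple, these include the $\binom{r+\ell-1}{\ell}$ distinct monomials $x^{i_0+i_1r+\dots+i_{\ell-1}r^{\ell-1}}$ with $i_0+\dots+i_{\ell-1}\le r-1$. Linear independence is an open condition, so it holds for some actual weights.
\end{example}

\begin{remark}
Theorem~\ref{thm:rank} fails over $\mathbb C$. A packing of the Riemann sphere gives unit vectors $a_1,\dots,a_m\in\mathbb C^2$ whose pairwise Hermitian products have modulus at most $1-c/m$. Use them as first-layer weights, with inputs $\bar a_1,\dots,\bar a_m$. For $r=\lceil Cm\log m\rceil$, the matrix of activations is entrywise within $1/(4m)$ of the identity. Its numerical rank at $\eps=1/(4m)$ is $m$, whereas the real bound is $O(\sqrt m\log m)$.
\end{remark}

To pass from activations to certificates, we must check that a certificate cannot discard all the columns in which the approximate dependence appears.

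\begin{theorem}\label{thm:lower}
Let $\ell$ be a hidden layer of $\bfd$, and put $m=d_\ell$, $n=d_{\ell-1}$ and $b=\min\{d_0,\dots,d_{\ell-1}\}$. If $\cond(\bfd,r)\le\kappa<\infty$, then
\[
m\le C\,r^{(b-1)/2}\big(\log(e\kappa m)\big)^{n-1-(b-1)/2},
\]
where $C$ depends only on $d_0,\dots,d_{\ell-1}$.
\end{theorem}

\begin{proof}
By continuity in $\kappa$, we may assume $\cond(\bfd,r)<\kappa$. Choose a rescaled certificate $M$ with $\kappa_2(M)<\kappa$. After a small perturbation, all weights are nonzero.

Let $H=d_1+\dots+d_{L-1}$. Assign a real number $\tau^k_i$ to each hidden neuron, and put $\tau^0=0$ and $\tau^L=0$. By the scaling symmetry, every row of the Jacobian annihilates the variation
\[
(\dot W_k)_{ij}=(\tau^k_i-r\tau^{k-1}_j)(W_k)_{ij}.
\]
Suppose that this variation vanishes on the $H$ discarded columns. Since $M$ is invertible, it vanishes entirely, and induction on $k$ gives $\tau=0$. So the $H$ linear forms $\tau^k_i-r\tau^{k-1}_j$ indexed by discarded weights are independent. For fixed $k$, all forms of this shape span a space of dimension at most $d_k+d_{k-1}-1$. Hence the certificate keeps at least $(d_k-1)(d_{k-1}-1)$ entries of $W_k$.

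If $d_{\ell+1}\ge2$, then some row $i$ of $W_{\ell+1}$ keeps at least $(m-1)/2$ entries. The corresponding derivatives of an output $P$ are
\[
\frac{\partial P}{\partial(W_{\ell+1})_{ij}}=\frac{\partial P}{\partial Q^{\ell+1}_i}\cdot(Q^\ell_j)^r .
\]
If $d_{\ell+1}=1$, then $\ell=L-1$. In this case some column $i$ of $W_\ell$ keeps at least $(m-1)/2$ entries, and
\[
\frac{\partial P}{\partial(W_\ell)_{ji}}=r\,g^{\ell-1}_i\cdot(W_L)_{1j}\,(Q^\ell_j)^{r-1}.
\]

In either case, let $B$ be the submatrix of $M$ formed by these columns. A factor depending only on $j$ can be absorbed, up to sign, into the $j$-th row of $W_\ell$. After changing the signs of some columns, each row of $B$ is therefore a multiple of an activation vector of one real layer, with exponent $r$ or $r-1$. So Theorem~\ref{thm:rank} bounds the numerical rank of the rows of $B$.

Put $\eps=1/(\kappa m)$. It remains to show that this numerical rank equals the number of columns of $B$. Otherwise, choose a unit vector $\lambda$ orthogonal to an approximating subspace. Every row $z$ of $B$ satisfies
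\[
|\ip z\lambda|\le\eps\|z\|_\infty\|\lambda\|_1\le\eps\sqrt m\,|z| .
\]
The Frobenius norm of $B$ is at most $\sqrt m\,\|M\|$. Hence $|B\lambda|\le\eps m\|M\|=\|M\|/\kappa$, which contradicts $\kappa_2(M)<\kappa$.
\end{proof}

\section{Well conditioning for high activation degree}\label{s:upper}

We now construct positive weights at which the lower bound is nearly attained. The neurons of each layer are colored, and the next layer sees only the total activation of each color. Many small regions of inputs are then mapped onto the same region, as in the folding constructions for ReLU networks \cite{MPCB,Telgarsky}. This lets us test every weight on inputs where only a few neurons matter.

Fix an integer $k\ge2$. All constants in this section depend only on $k$. For $2\le q\le k$, let $\Sigma_q\subset\R^q$ be the probability simplex, with vertices $e_1,\dots,e_q$. Let $\Sigma_q'\subset\Sigma_q''$ be the subsets on which all coordinates are at least $1/(2q)$ and $1/(4q)$, respectively.

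\begin{lemma}\label{lem:config}
There are $h_0,c\in(0,1)$ with the following property. Let $2\le q'\le q\le k$, let $m\ge q'$, and let $0<h\le h_0m^{-1/(q-1)}$. Then there are points $u_1,\dots,u_m\in\Sigma_q$ with all coordinates at least $2/(3q)$, and colors $\chi(j)\in\{1,\dots,q'\}$, such that:
\begin{enumerate}
\item[(i)] $|u_i-u_j|\ge ch$ for $i\ne j$.
\item[(ii)] Every index belongs to a \emph{cell}. This is a set of $q'$ indices, one of each color, whose points form a regular simplex of circumradius $h$, with all other points at distance at least $(1+c)h$ from its center.
\item[(iii)] For each vertex $e_a$ there is an index $j$ with $|e_a-u_i|^2\ge|e_a-u_j|^2+ch$ for all $i\ne j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take unit vectors $\nu_1,\dots,\nu_{q'}$ parallel to $\Sigma_q$, with pairwise inner products $-1/(q'-1)$. Put $\theta=2/(q'-1)$. The reflection of $\nu_a$ in the opposite facet is $-(1+\theta)\nu_a$, and the reflected simplex has center $-\theta\nu_a$. Give $\nu_a$ and its reflection the color $a$. For the original simplex and for each reflected one, every other point among these $2q'$ is at distance at least $1+\theta$ from the center.

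Split the $m$ indices into groups of sizes between $q'$ and $2q'-1$. Each group uses $\nu_1,\dots,\nu_{q'}$ and as many reflections as it needs, scaled by $h$ and translated to a base point. If the base points are $20h$ apart, then (i) and (ii) hold.

Fix points $o_1,\dots,o_q$ near the barycenter, such that $o_a$ is closer to $e_a$ than the barycenter is, and such that their distances to any given vertex are distinct. Fix a small closed ball about the barycenter whose points are all farther from $e_a$ than $o_a$ is, for every $a$. Base the first $q$ groups, or all groups if there are fewer, at $o_1,o_2,\dots$. Base the remaining groups on a grid in the ball. There is room if $h_0$ is small.

Finally, orient the $\nu_a$ so that each of the finitely many functionals $\ip{e_a-o_{a'}}{\cdot}$ takes distinct values on the $2q'$ points above. Then (iii) follows, for small $h_0$, from
\[
|e_a-o-h\nu|^2=|e_a-o|^2-2h\ip{e_a-o}{\nu}+O(h^2).\qedhere
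\]
\end{proof}

\begin{theorem}\label{thm:upper}
For every $k\ge2$ there is a constant $C$ with the following property. Given an architecture $\bfd$, put
\[
k_\ell=\min\{k,d_0,\dots,d_\ell\},\qquad \rho=\max_{1\le\ell\le L-1}d_\ell^{\,2/(k_{\ell-1}-1)} .
\]
If $r\ge C\rho\log E$, then $\cond(\bfd,r)\le CE^4$.
\end{theorem}

\begin{proof}
Put $h=h_0\rho^{-1/2}$, where we may assume $h_0\le1/(12k)$. Note that $1/h=O(E)$. Let $\eta>0$ be a small constant, to be fixed in terms of $k$. Implied constants below do not depend on $\eta$. Taking $C$ large in terms of $\eta$, and using $L\le E$, we have
\begin{equation}\label{eq:small}
\beta:=E\,e^{-r\eta h^2/3}\le\frac{\eta h}{L^2},\qquad \frac1{rh}\le\eta h .
\end{equation}

\smallskip
\emph{The weights.} In hidden layer $\ell$, choose points, colors and cells by Lemma~\ref{lem:config}, with $(q,q',m)=(k_{\ell-1},k_\ell,d_\ell)$. Color the input coordinates with $k_0$ colors, using each color. A cell of layer $0$ is any set of coordinates containing exactly one of each color. For each output neuron $i$, let $u_i$ be the barycenter of $\Sigma_{k_{L-1}}$. We omit layer indices when they are clear.

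To a neuron $i$ of layer $\ell\ge1$, attach the affine function
\[
\Lambda_i(t)=2+2\ip{u_i}t-|u_i|^2=2+|t|^2-|t-u_i|^2
\]
on $\Sigma_{k_{\ell-1}}$. Its values lie in $[1,3]$. Set $(W_\ell)_{ij}=\Lambda_i(e_{\chi(j)})$.

We use only inputs $x$ in the probability simplex of $\R^{d_0}$. Let $t^\ell(x)\in\Sigma_{k_\ell}$ record the share of each color in the sum of the entries of $g^\ell(x)$. Then $Q^\ell_i=\|g^{\ell-1}\|_1\Lambda_i(t^{\ell-1})$. So $t^\ell=T_\ell(t^{\ell-1})$ for a continuous map $T_\ell$. If $t=t^{\ell-1}(x)$ satisfies
\begin{equation}\label{eq:margin}
|t-u_i|^2\ge|t-u_j|^2+\eta h^2,
\end{equation}
then $g^\ell_i/g^\ell_j\le(1-\eta h^2/3)^r\le\beta/E$. We say that a hidden neuron $j$ \emph{leads} at $x$ if \eqref{eq:margin} holds for all other neurons $i$ of its layer.

\smallskip
\emph{The rescaled Jacobian.} Write a variation of the weights, and the resulting variation of $Q^\ell$, as
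\[
(\dot W_\ell)_{ij}=r^{\ell-1}\omega^\ell_{ij}(W_\ell)_{ij},\qquad \dot Q^\ell_i=r^{\ell-1}\gamma^\ell_i(x)\,Q^\ell_i .
\]
With $\gamma^0=0$, the chain rule becomes
\begin{equation}\label{eq:chain}
\gamma^\ell_i=\sum_jP^\ell_{ij}\,(\omega^\ell_{ij}+\gamma^{\ell-1}_j),\qquad P^\ell_{ij}=\frac{(W_\ell)_{ij}\,g^{\ell-1}_j}{Q^\ell_i}.
\end{equation}
Each row of $P^\ell$ is a probability vector.

For a neuron $j$ of a hidden layer $\ell<L-1$, let $\iota(j)$ be the neuron of layer $\ell+1$ whose point is nearest to $e_{\chi(j)}$. For $\ell=L-1$, let $\iota(j)=1$. We discard the columns of the weights $(W_{\ell+1})_{\iota(j),j}$, that is, we require $\omega^{\ell+1}_{\iota(j),j}=0$. Exactly $E$ coordinates remain. Put
\[
\Omega=\|\omega\|_\infty,\qquad \Delta=\max_{x,i}|\gamma^L_i(x)| .
\]
By \eqref{eq:chain}, $|\gamma^\ell_i|\le\ell\Omega$, so $\Delta\le L\Omega$. We will prove that
\begin{equation}\label{eq:goal}
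\Omega=O(\Delta/h).
\end{equation}
The functionals $\omega\mapsto\gamma^L_i(x)$ form a compact set of rescaled Jacobian rows. Given \eqref{eq:goal}, Lemma~\ref{lem:rows} therefore yields $\cond(\bfd,r)=O(E^{3/2}L/h)=O(E^4)$.

\smallskip
\emph{Step 1: a leading neuron is visible at the output.} Suppose that $j$ leads in layer $\ell$ at $x$. The other activations of this layer sum to at most $\beta g^\ell_j$. Hence $P^{\ell+1}_{\iota(j),j}\ge1-3\beta$, and \eqref{eq:chain} gives
\[
\gamma^{\ell+1}_{\iota(j)}(x)=\gamma^\ell_j(x)+O(\beta L\Omega).
\]
Also $t^\ell(x)$ is within $O(\beta)$ of $e_{\chi(j)}$. If layer $\ell+1$ is hidden, then $\iota(j)$ leads at $x$, by (iii) and \eqref{eq:small}. Repeating the argument up to the output gives
\begin{equation}\label{eq:lead}
|\gamma^\ell_j(x)|\le\Delta+O(\eta h\Omega).
\end{equation}

\smallskip
\emph{Step 2: each cell produces every central color distribution.} Let $\cC=\{j_1,\dots,j_{q'}\}$ be a cell of a hidden layer $\ell$, with $q'=k_\ell$ and $\chi(j_a)=a$. Write $u_{j_a}=v+h\nu_a$, where $v$ is its center. For $z$ in the span of the $\nu_a$,
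\[
\Lambda_{j_a}(v+z)=\alpha+2\ip vz+2h\ip{\nu_a}z,\qquad \alpha=2+|v|^2-h^2 .
\]
For $\tau\in\Sigma''_{q'}$, define $y(\tau)$ in the same span by
\[
1+\ip{\nu_a}{y(\tau)}=\frac{q'\,\tau_a^{1/r}}{\tau_1^{1/r}+\dots+\tau_{q'}^{1/r}}\qquad(1\le a\le q').
\]
This system has a unique solution because its right-hand sides sum to $q'$. Both the size and the Lipschitz constant of $y$ are $O(1/r)$. Put
\[
S_\cC(\tau)=v+\frac{\alpha\,y(\tau)}{2h-2\ip v{y(\tau)}} .
\]
The displacement $z=S_\cC(\tau)-v$ satisfies $2hz=(\alpha+2\ip vz)\,y(\tau)$. So the numbers $\Lambda_{j_a}(S_\cC(\tau))^r$ are proportional to the $\tau_a$. By \eqref{eq:small}, the map $S_\cC$ is $\frac12$-Lipschitz, and its values lie in $\Sigma'_{k_{\ell-1}}$, within $O(\eta h)$ of $v$.

By (ii), inequality \eqref{eq:margin} holds at $S_\cC(\tau)$ for all $j\in\cC$ and $i\notin\cC$. Hence $T_\ell(S_\cC(\tau))=\tau+O(\beta)$. It follows that
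\begin{equation}\label{eq:contract}
|t-t'|\le\tfrac12|T_\ell(t)-T_\ell(t')|+O(\beta)\qquad\text{for }t,t'\in S_\cC(\Sigma''_{q'}).
\end{equation}
Moreover, for $\tau_0\in\Sigma'_{q'}$ the map $\tau\mapsto\tau_0+\tau-T_\ell(S_\cC(\tau))$ sends $\Sigma''_{q'}$ to itself. By Brouwer's fixed point theorem, the image of $T_\ell\circ S_\cC$ contains $\Sigma'_{q'}$.

Fix a reference cell $\cC_\ell$ in every layer $\ell<L$. We say that $x$ is \emph{split along} a cell $\cC$ of layer $\ell$ if $t^\ell(x)\in\Sigma'_{k_\ell}$ and the following holds:
\begin{itemize}
\item for $\ell=0$, the input $x$ is supported on $\cC$;
\item for $\ell\ge1$, the input $x$ is split along $\cC_{\ell-1}$, and $t^{\ell-1}(x)\in S_\cC(\Sigma''_{k_\ell})$.
\end{itemize}
By induction on $\ell$, every point of $\Sigma'_{k_\ell}$ equals $t^\ell(x)$ for some $x$ split along $\cC$.

At an input split along $\cC$, the indices outside $\cC$ carry mass $O(\beta)$ in each row of $P^{\ell+1}$. So, for every neuron $i$ of layer $\ell+1$,
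\begin{equation}\label{eq:split}
\gamma^{\ell+1}_i(x)=\sum_a\pi_{ia}(t^\ell(x))\big(\omega^{\ell+1}_{ij_a}+\gamma^\ell_{j_a}(x)\big)+O(\beta L\Omega).
\end{equation}
Here $\pi_{ia}(t)=\Lambda_i(e_a)t_a/\Lambda_i(t)$ is the total mass of color $a$ in row $i$. The $\pi_{ia}$ sum to one over $a$ and are $O(1)$-Lipschitz.

\smallskip
\emph{Step 3: the members of a cell are visible.} Let $\Gamma$ be the supremum of $|\gamma^\ell_j(x)|$ over all $\ell<L$, all cells $\cC$ of layer $\ell$, all $j\in\cC$, and all $x$ split along $\cC$. We know that $\Gamma\le L\Omega$, and we now improve this.

Let $x$ be split along a cell $\cC$ of layer $\ell\ge1$ with center $v$, and let $j\in\cC$. Choose $x'$ split along $\cC_{\ell-1}$ with
\[
t^{\ell-1}(x')=v+\eta(u_j-v).
\]
Then $j$ leads at $x'$. Indeed, the difference of squared distances is at least $2\eta h^2$ for the other members of $\cC$, and (ii) handles the remaining neurons.

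The points $t^{\ell-1}(x)$ and $t^{\ell-1}(x')$ differ by $O(\eta h)$. Both inputs are split along $\cC_s$ for every $s<\ell$, so \eqref{eq:contract} gives
\[
|t^s(x)-t^s(x')|=O(2^{s-\ell}\eta h+\beta)\qquad(0\le s<\ell).
\]
Put $D_s=\max_i|\gamma^s_i(x)-\gamma^s_i(x')|$. Then $D_0=0$, and \eqref{eq:split} gives
\[
D_{s+1}\le D_s+O\big(2^{s-\ell}\eta h(\Omega+\Gamma)+\beta L\Omega\big).
\]
Summing over $s$ and using \eqref{eq:small}, we get $D_\ell=O(\eta h(\Omega+\Gamma))$. Together with \eqref{eq:lead} at $x'$, this shows that $\Gamma\le\Delta+O(\eta h(\Omega+\Gamma))$. For small $\eta$, we conclude that
\begin{equation}\label{eq:Gamma}
\Gamma=O(\Delta+\eta h\Omega).
\end{equation}

\smallskip
\emph{Step 4: every weight is visible.} Fix a neuron $i$ of layer $\ell+1$ and a cell $\cC$ of layer $\ell$, where $0\le\ell<L$. Let $t$ be a point of the affine span of $\Sigma_{k_\ell}$ with $|t-u_i|\le ch/4$. Then $t\in\Sigma'_{k_\ell}$, so $t=t^\ell(x)$ for some $x$ split along $\cC$. By (i), the neuron $i$ either leads at $x$ or is an output. In both cases the bound \eqref{eq:lead} holds for $\gamma^{\ell+1}_i(x)$. Now \eqref{eq:split} and \eqref{eq:Gamma} give
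\[
\Big|\sum_a\Lambda_i(e_a)\,\omega^{\ell+1}_{ij_a}\,t_a\Big|=O(\Delta+\eta h\Omega).
\]
This bounds an affine function of $t$ on a ball of radius $ch/4$. Its values at the vertices $e_a$ are therefore $O(\Delta/h+\eta\Omega)$. Since $\Lambda_i(e_a)\ge1$ and every index lies in a cell,
\[
\Omega=O(\Delta/h+\eta\Omega).
\]
For small $\eta$, this is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:worst}]
In the setting of Theorem~\ref{thm:main}, we have $E=O(m)$. Apply Theorem~\ref{thm:upper} with $k=d_0$. For large $m$ we have $\rho=m^{2/(b-1)}$ and $CE^4\le m^a$, which gives the upper bound. For the lower bound, apply Theorem~\ref{thm:lower} with $\kappa=m^a$ and $r=\ActThr_\kappa(\bfd)+1$, and solve for $r$.

In Corollary~\ref{cor:worst}, we have $E\le w^3$. Theorem~\ref{thm:upper} with $k=2$ gives the upper bound, since $\rho\le w^2$ and $CE^4\le w^{13}$ for large $w$. The architecture $(2,w,1)$ gives the lower bound.
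\end{proof}

\section{Outlook}\label{s:outlook}

\subsubsection*{Logarithmic factors}

The two bounds in Corollary~\ref{cor:worst} differ by a factor of order $\log^2w$, and we have not closed this gap. Example~\ref{ex:shallow} shows that polynomial conditioning does occur in degree about $m^2/\log m$ for $(2,m,1)$. Reaching that degree for deep networks would require a construction in which neighboring neurons overlap substantially.

\subsubsection*{Several wide layers}

The constant in Theorem~\ref{thm:rank} comes from o-minimality, and our proof does not make its dependence on the earlier widths explicit. The theorem therefore does not determine the stable threshold of a particular family in which several layers grow together. An effective bound on the number of patches in Corollary~\ref{cor:patches} would limit how much activation degree can be saved by widening or deepening the earlier layers.

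\subsubsection*{Other notions of stability}

Our lower bound holds at all real weights, while the upper bound uses specially chosen weights and inputs. The threshold for random weights or a prescribed data distribution may be larger. One can also allow more general preconditioners than diagonal ones, such as whitening each layer. Theorem~\ref{thm:rank} shows that whitening a sufficiently wide real layer is itself an ill-conditioned operation, but it does not determine the conditioning of the Jacobian afterwards.

\begin{thebibliography}{99}

\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo, \emph{Kernel approximation on algebraic varieties}, SIAM J. Appl. Algebra Geom. 7 (2023).

\bibitem{Beckermann} B.~Beckermann, \emph{The condition number of real Vandermonde, Krylov and positive definite Hankel matrices}, Numer. Math. 85 (2000), 553--577.

\bibitem{BD} R.~Bi and W.~Deng, \emph{Fully deterministic shallow neural networks with localized activations: condition number estimates}, arXiv:2610.09357.

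\bibitem{BV} P.~Breiding and N.~Vannieuwenhoven, \emph{The condition number of join decompositions}, SIAM J. Matrix Anal. Appl. 39 (2018), 287--309.

\bibitem{CDY} E.~Cand\`es, L.~Demanet and L.~Ying, \emph{A fast butterfly algorithm for the computation of Fourier integral operators}, Multiscale Model. Simul. 7 (2009), 1727--1750.

\bibitem{Dudley} R.~M. Dudley, \emph{Metric entropy of some classes of sets with differentiable boundaries}, J. Approx. Theory 10 (1974), 227--236.

\bibitem{FRWY} B.~Finkel, J.~I. Rodriguez, C.~Wu and T.~Yahl, \emph{Activation degree thresholds and expressiveness of polynomial neural networks}, arXiv:2408.04569.

\bibitem{KTB} J.~Kileel, M.~Trager and J.~Bruna, \emph{On the expressive power of deep polynomial neural networks}, NeurIPS 2019, arXiv:1905.12207.

\bibitem{MS} A.~Macintyre and E.~D. Sontag, \emph{Finiteness results for sigmoidal ``neural'' networks}, STOC 1993, 325--334.

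\bibitem{MM} A.~Massarenti and M.~Mella, \emph{The Alexander--Hirschowitz theorem for neurovarieties}, arXiv:2511.19703.

\bibitem{Minty} G.~J. Minty, \emph{Monotone (nonlinear) operators in Hilbert space}, Duke Math. J. 29 (1962), 341--346.

\bibitem{MPCB} G.~Mont\'ufar, R.~Pascanu, K.~Cho and Y.~Bengio, \emph{On the number of linear regions of deep neural networks}, NeurIPS 2014.

\bibitem{NR} D.~J. Newman and T.~J. Rivlin, \emph{Approximation of monomials by lower degree polynomials}, Aequationes Math. 14 (1976), 451--455.

\bibitem{NS} D.~J. Newman and M.~Slater, \emph{Waring's problem for the ring of polynomials}, J. Number Theory 11 (1979), 477--487.

\bibitem{PW} J.~Pila and A.~J. Wilkie, \emph{The rational points of a definable set}, Duke Math. J. 133 (2006), 591--616.

\bibitem{Reznick} B.~Reznick, \emph{Patterns of dependence among powers of polynomials}, DIMACS Ser. Discrete Math. Theoret. Comput. Sci. 60 (2003), 101--121, arXiv:math/0106060.

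\bibitem{Telgarsky} M.~Telgarsky, \emph{Benefits of depth in neural networks}, COLT 2016.

\bibitem{UBDC} K.~Usevich, R.~Borsoi, C.~D\'erand and M.~Clausel, \emph{Identifiability of deep polynomial neural networks}, NeurIPS 2025, arXiv:2506.17093.

\bibitem{Wilkie} A.~J. Wilkie, \emph{Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function}, J. Amer. Math. Soc. 9 (1996), 1051--1094.

\end{thebibliography}

\end{document}
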